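\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf A Dimension Threshold for Distributed Koopman Operator Learning with Typical Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed Koopman learning, each node lifts its own measurements and the nodes are coupled linearly. We ask when such a model can describe a Lipschitz system on a compact set, sampled from an ergodic measure of Hausdorff dimension $D$. Let $k$ be the largest number of sensors read by one node. If $D<k$, a known embedding theorem shows that typical sensors lose nothing. We prove that if $D>k$, then for typical sensors a small population loss forces the dictionary to concentrate near boundedly many points. This holds for any fixed number of nodes, uniformly in the dictionary size and the Koopman matrix. Here typical means prevalent in $C^1$ when nodes may share sensors, and prevalent in any $C^r$, $1\le r\le\infty$, when they do not. For $D>k$ and an explicit random $C^1$ perturbation of uniformly bounded sensors, we also show that $q$ nodes with a linear readout have prediction error at least $cq^{-\beta}$ with any prescribed probability below one, for every $\beta>1/(D-k)$. An example attains the exponent $1/(D-k)$.
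\end{abstract}

\section{Introduction}

Koopman methods describe a nonlinear system through the linear evolution of a dictionary of observables \cite{mezic}. The dictionary may be fixed in advance \cite{edmd} or learned \cite{lusch}. In both cases it becomes expensive when each observable reads the whole state of a large network. Liu, Ding, Chen and Yeung \cite{liu} proposed to split the work: each node lifts only its own block of the state, and the blocks interact through the Koopman matrix. They analyzed the training of this model, assuming that the dictionary can be decomposed or approximated in this form \cite[Assumption 3]{liu}. They did not determine when that assumption is true.

There are reasons to expect that it often is. The local dictionaries can be arbitrarily large, and the nodes together may determine the state. Moreover, every compact metric space of topological dimension $n$ carries $2n+1$ continuous scalar sensors such that each continuous observable is a sum of functions of single readings \cite{kolmogorov,ostrand}. In the other direction, Vitushkin and Henkin \cite{vh} showed that such sums are nowhere dense in the uniform norm for $C^1$ sensors on a planar domain. Maiorov \cite{maiorov} found their approximation rate for linear sensors on a ball, and Peng et al.\ \cite{peng} exhibited a cross term on a square that no separable lifting can capture. These obstructions all use an open set of states. Trajectory data lie on an attractor, which is often fractal. Slote and Fish \cite{slote} note that mixed derivative arguments are unavailable even on a smooth embedded attractor, and they measure the additive error numerically.

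The closest rigorous results are due to Bara\'nski, Gutman and \'Spiewak \cite{bgs1,bgs2}. They proved that the Hausdorff dimension $D$ of the invariant measure is the threshold for the number of typical measurements needed by \emph{one} unrestricted predictor. Their lower bound comes from missing information. It does not apply to many nodes that jointly observe everything.

In this paper we show that the same threshold applies to the size of a \emph{single node}, however many nodes there are. If some node reads more than $D$ typical sensors, it determines the state by itself. If every node reads fewer than $D$, the population loss can tend to zero only through collapse of the dictionary. The loss with a reconstruction term and a $1$-Lipschitz decoder then has a positive infimum over all dictionary sizes. For a mixing system, no nonconstant Koopman invariant subspace can even be approximated. We prove collapse for prevalent $C^1$ sensors with arbitrary overlaps between nodes. A different argument proves it for prevalent $C^r$ sensors, up to $r=\infty$, with disjoint nodes as in \cite{liu}.

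Our second contribution concerns scalability. Suppose that each node reads at most $k<D$ measurements, possibly delayed, and that the readout is linear. Under an explicit small random $C^1$ perturbation of uniformly bounded sensors, prediction error $\varepsilon$ requires nearly $\varepsilon^{-(D-k)}$ nodes. Thus the exponential cost that distribution was meant to remove reappears in the number of nodes.

Section II sets up the problem and treats $D<k$. Section III handles overlapping nodes and the node count. Section IV handles smooth sensors. Section V gives two examples, and Section VI lists what remains open.

\section{Distributed Koopman Learning Problem}

Consider the system $x_{n+1}=f(x_n)$, observed through continuous sensors $h=(h_1,\dots,h_p):\R^d\to\R^p$. The following assumption is in force throughout.

\begin{assumption}
The set $X\subset\R^d$ is compact, $f:X\to X$ is Lipschitz, and $\mu$ is an ergodic $f$-invariant Borel probability measure on $X$.
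\end{assumption}

We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and put $D=\inf\{\dim_H A:\mu(A)=1\}$. This is the essential supremum of the lower local dimension of $\mu$ \cite[Ch.~10]{falconer}. Since $\mu(B(fx,\mathrm{Lip}(f)\delta))\ge\mu(B(x,\delta))$, the lower local dimension does not increase along orbits. By ergodicity it equals $D$ almost everywhere. Hence, for $0<s<D$, the sets
\begin{equation}\label{eq:frost}
X_N=\{x:\mu(B(x,\delta))\le N\delta^s\text{ for all }\delta>0\}
\end{equation}
increase to a set of full measure. If $D>0$, then $\mu$ has no atoms, and ergodicity implies that $x,fx,f^2x,\dots$ are distinct for almost every $x$.

Node $i\in\{1,\dots,q\}$ reads $h_{S_i}=(h_j)_{j\in S_i}$, where $S_i\subset\{1,\dots,p\}$ is nonempty. Let $k=\max_i|S_i|$. A \emph{distributed dictionary} is a square integrable map
\[
\psi=[\psi_1(h_{S_1}),\dots,\psi_q(h_{S_q})]^\top:X\to\R^m ,
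\]
where the $\psi_i$ are Borel and have arbitrary finite sizes. By the ergodic theorem, the training loss of \cite{liu} for a fixed model converges along almost every trajectory to $\frac12\|\psi\circ f-\mathcal K\psi\|^2$. Constant dictionaries make this loss vanish, so one usually adds a decoder $\chi$ \cite{lusch}:
\begin{equation}\label{eq:E}
\mathcal E(h)=\inf_{m,\psi,\mathcal K,\chi}\big(\|\psi\circ f-\mathcal K\psi\|+\|\mathrm{id}-\chi\circ\psi\|\big).
\end{equation}
We require $\chi$ to be $1$-Lipschitz, which fixes the scale of $\psi$.

Let $\mathcal A_h$ be the closure in $L^2(\mu)$ of the sums $\sum_i g_i(h_{S_i})$ with polynomial $g_i$. Polynomials are dense in $L^2$ of a compactly supported measure. So $\mathcal A_h$ contains every component of $\psi$ and of $\mathcal K\psi$, for every distributed dictionary.

\begin{definition}
The map $h$ is \emph{collapsing} if for every $\varepsilon\in(0,1)$ there is an integer $M$ with the following property. For all $m$ and all $F,G\in\mathcal A_h^m$, some set $\Gamma\subset\R^m$ of at most $M$ points satisfies
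\begin{equation}\label{eq:col}
\mu\big\{\dist(F,\Gamma)>M\|F\circ f-G\|\big\}\le\varepsilon .
\end{equation}
\end{definition}

The main case is $F=\psi$ and $G=\mathcal K\psi$. The constant $M$ does not depend on $m$, $\psi$ or $\mathcal K$.

A property holds for \emph{almost every} $h\in C^r$ if it holds on a prevalent set \cite{hsy}. This is a Borel set for which there is a random element $\xi\in C^r$, with compactly supported law, such that $h^0+\xi$ belongs to the set almost surely for every $h^0\in C^r$.

\begin{lemma}\label{lem:closed}
It suffices to verify \eqref{eq:col} when $F$ and $G$ are polynomial sums. The collapsing maps form a Borel subset of $C^r$.
\end{lemma}
\begin{proof}
Suppose that $F_n\to F$ in measure, $\delta_n\to\delta$, $|\Gamma_n|\le M$ and $\mu\{\dist(F_n,\Gamma_n)>\delta_n\}\le\varepsilon$. Pass to a subsequence along which $F_n\to F$ almost everywhere and each point of $\Gamma_n$ converges or tends to infinity. Let $\Gamma$ be the set of finite limits. Fatou's lemma gives $\mu\{\dist(F,\Gamma)>\delta\}\le\varepsilon$. This proves the first claim. It also shows that, for fixed $\varepsilon$ and $M$, the condition on $h$ is closed under uniform convergence on $X$. The second claim follows.
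\end{proof}

\begin{lemma}\label{lem:cons}
Let $D>0$ and let $h$ be collapsing. Then $\mathcal E(h)>0$. If every power of $f$ is ergodic, then every subspace of $\mathcal A_h$ invariant under $g\mapsto g\circ f$ consists of constants.
\end{lemma}
\begin{proof}
Take $M$ for $\varepsilon=1/2$. Choose $\delta>0$ so that every closed ball of radius $2\delta$ has mass at most $1/(4M)$. Suppose that $M\|\psi\circ f-\mathcal K\psi\|\le\delta$. Then $\chi(\psi(x))$ is within $\delta$ of $\chi(\Gamma)$ with probability at least $1/2$, whereas $x$ is within $2\delta$ of $\chi(\Gamma)$ with probability at most $1/4$. So $\|\mathrm{id}-\chi\circ\psi\|\ge\delta/2$. Hence $\mathcal E(h)\ge\min(\delta/M,\delta/2)$.

Let $g$ belong to an invariant subspace of $\mathcal A_h$. Apply \eqref{eq:col} to $F=(g,\dots,g\circ f^n)$ and $G=F\circ f$. Two independent states have the same value of $F$ with probability at least $1/(4M^2)$, for every $n$. Therefore the law of the sequence $(g\circ f^n)_{n\ge0}$ has an atom. This law is shift invariant, so by recurrence the atom has some period $l$. Since $f^l$ is ergodic, the atom has full mass, and $g$ is constant.
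\end{proof}

The positive side of the threshold follows quickly from \cite{bgs1}.

\begin{theorem}\label{thm:below}
If $D<k$ and $1\le r\le\infty$, then $\mathcal A_h=L^2(\mu)$ and $\mathcal E(h)=0$ for almost every $h\in C^r$.
\end{theorem}
\begin{proof}
Theorem 3.1 of \cite{bgs1} gives the following. If $\mu$ is carried by a Borel set of zero $k$-dimensional Hausdorff measure and $\phi$ is a Lipschitz map into $\R^k$, then adding almost any linear map to $\phi$ makes it injective on a Borel set of full measure. Apply this to a node with $k$ sensors. The inverse is Borel, so every element of $L^2(\mu)$ is a function of that node's readings. Thus $\mathcal A_h=L^2(\mu)$.

Give that node the dictionary with blocks $(1-j/n)f^j(x)$, $0\le j<n$. Let $\mathcal K$ shift the blocks up by one, and let $\chi$ return the first block. The value in \eqref{eq:E} is $\|\mathrm{id}\|/\sqrt n$, which tends to zero. Finally, both conclusions define $G_\delta$ sets of $h$, since they can be tested with polynomials.
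\end{proof}

\section{Collapse With Overlapping Nodes}

In this section and the next we assume $D>k$ and fix $s\in(k,D)$. We first show that sums of functions of $k$ readings cannot distinguish the attractor from an absolutely continuous distribution. The proof combines a multiscale martingale, in the spirit of \cite{ss}, with dithered quantization \cite{dither} and Vapnik--Chervonenkis (VC) theory.

Take a smooth $\varphi:\R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and vanishes outside $[-1,2]^d$. Fix any $\sigma\in(0,1]$, put $\eta_n=\sigma n^{-2}2^{-n}$, and let
\begin{equation}\label{eq:xi}
\xi(x)=\sum_{n\ge1}\eta_n\sum_{v\in\mathbb Z^d}\omega_{n,v}\,\varphi(2^nx-v),
\end{equation}
where the $\omega_{n,v}$ are independent and uniform on $[0,1)^p$. The series converges in $C^1$, and each component has $C^1$ norm $O(\sigma)$. Let $h=h^0+\xi$, where $h^0$ is continuous and $|h^0_j|\le R$ on $X$ for all $j$.

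To include delays, fix $L\ge1$ and put
\[
y(x)=(h(x),\dots,h(f^Lx))\in\R^P,\qquad P=p(L+1).
\]
Let $I_1,\dots,I_q$ be sets of at most $k$ coordinates of $\R^P$, and let $\mathcal H$ be the space of sums $\sum_i g_i(y_{I_i})$ with Borel $g_i$. For a finite signed measure $\alpha$ of bounded support define
\[
\|\alpha\|_{\mathcal H}=\sup_{H\in\mathcal H}|\alpha\{H>0\}| .
\]
The supremum is unchanged if the $g_i$ are restricted to polynomials with rational coefficients. To see this, approximate $H-t$ in $|\alpha|$-measure, for small $t>0$ with $|\alpha|\{H=t\}=0$. All suprema below may therefore be taken over a countable class.

Call a Borel set $W$ \emph{admissible} if $\mu(W)>0$, $f^LW\subset X_N$ for some $N$, and $W,fW,\dots,f^LW$ are at positive distances from one another. Up to a null set, $X$ is a countable disjoint union of admissible sets.

\begin{lemma}\label{lem:vc}
Let $W$ be admissible and $\nu=y_*(\mu|_W)$. Let $\nu_n$ be the conditional expectation of $\nu$ given the levels $1,\dots,n$ of \eqref{eq:xi}. There are $C$ and $n_0$ such that, for $n\ge n_0$, the measure $\nu_n$ is a mixture of uniform distributions on translates of $[0,\eta_{n+1})^P$, and
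\begin{equation}\label{eq:vc}
\E\|\nu-\nu_n\|_{\mathcal H}\le C\sqrt q\,n^{k+1}2^{-n(s-k)/2}.
\end{equation}
For given $R$, the constants do not depend on $p$, $q$, $h^0$ or the sets $I_i$.
\end{lemma}
\begin{proof}
Choose $n_0$ so that no bump of level $n\ge n_0$ meets two of the sets $f^\tau W$. Fix $n\ge n_0$ and write $\eta=\eta_{n+1}$. For $x\in W$ put $v_\tau=\lfloor2^{n+1}f^\tau x\rfloor$. Then
\[
y(x)=y'(x)+\eta\,(\omega_{n+1,v_0},\dots,\omega_{n+1,v_L}),
\]
where $y'(x)$ involves only the other coefficients. Given those coefficients, $y(x)$ is uniform on $y'(x)+[0,\eta)^P$. This proves the first claim.

For $u\in[0,\eta)^P$, let $y^u(x)$ be the unique point of $u+\eta\mathbb Z^P$ in that cube. If $u$ is uniform, then $y^u(x)$ is uniform on the cube. Hence $\nu_n(A)$ is the average, over $u$ and the levels above $n$, of
\[
Z_A=\int_W1_A(y^u(x))\,d\mu(x).
\]
Let $\E_n$ integrate over level $n$ alone. By Jensen's inequality, it suffices for bounding $\E\|\nu_n-\nu_{n-1}\|_{\mathcal H}$ to bound $\E_n\sup_A|Z_A-\E_nZ_A|$ with $u$ and all other levels fixed. Here $A$ ranges over the sets $\{H>0\}$.

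Partition $W$ into the sets $W_Q=W\cap f^{-L}Q$, where $Q$ ranges over dyadic cubes of side $2^{-n}$. At most $C2^{nd}$ of them are nonempty. By invariance and \eqref{eq:frost}, their masses satisfy $w_Q\le C2^{-ns}$, so $\sum_Q w_Q^2\le C2^{-ns}$. Using Jensen's inequality again, we may replace $Z_A$ by $\sum_Qw_Q1_A(Y_Q)$, where $Y_Q=y^u(x_Q)$ for arbitrary fixed points $x_Q\in W_Q$.

Suppose that $Y_Q$ and $Y_{Q'}$ involve a common coefficient of level $n$. By the choice of $n_0$, we have $|f^\tau x_Q-f^\tau x_{Q'}|\le C2^{-n}$ for some $\tau$. Since $f$ is Lipschitz, $\dist(Q,Q')\le C2^{-n}$. The cubes therefore split into a bounded number of classes, within each of which the $Y_Q$ are independent.

For $J$ independent points and a class of VC dimension at most $V\ge1$, symmetrization, Sauer's lemma and the maximal inequality for Rademacher sums \cite[Sec.~3]{bbl} give
\begin{multline*}
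\E\sup_A\Big|\sum_Qw_Q\big(1_A(Y_Q)-\E1_A(Y_Q)\big)\Big|\\
\le2\Big(2\log\big(2(J+1)^V\big)\sum_Qw_Q^2\Big)^{1/2}.
\end{multline*}
Each coordinate of the points $Y_Q$ lies in a fixed set of at most $C/\eta$ lattice values. On the product of these sets, $\mathcal H$ is a vector space of dimension at most $Cq\eta^{-k}$. This dimension bounds the VC dimension of the sets $\{H>0\}$. We obtain
\[
\E\|\nu_n-\nu_{n-1}\|_{\mathcal H}\le C\sqrt q\,n^{k+1/2}2^{-n(s-k)/2}.
\]
Martingale convergence gives $\nu_n(A)\to\nu(A)$ almost surely for every $A$ in our countable class. Summing over the levels proves \eqref{eq:vc}.
\end{proof}

\begin{theorem}\label{thm:c1}
If $D>k$, then almost every $h\in C^1$ is collapsing. The number of nodes and their overlaps are arbitrary.
\end{theorem}
\begin{proof}
Take $L=1$ and write $y=(z,z^+)=(h(x),h(fx))$. Define $\mathcal H$ using the $2q$ groups $z_{S_i}$ and $z^+_{S_i}$. The right side of \eqref{eq:vc} is summable. So almost surely $\|\nu-\nu_n\|_{\mathcal H}\to0$ for every set of a countable admissible partition. Fix such an $h$, and from now on let $\nu=y_*\mu$.

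Let $\varepsilon>0$. Add the absolutely continuous approximations for finitely many sets of the partition, approximate the resulting density in $L^1$, and normalize. This gives a probability measure $\rho$ with $\|\nu-\rho\|_{\mathcal H}\le\varepsilon$, whose density is constant on the cells of some grid $\eta\mathbb Z^{2p}$.

For $\{\alpha,\alpha'\}=\{\nu,\rho\}$, $H\in\mathcal H^m$ and $t\ge0$, we claim that
\begin{equation}\label{eq:transfer}
\alpha\{|H|>t/\varepsilon^2\}\le\alpha'\{|H|>t\}+4\varepsilon .
\end{equation}
Let $\gamma$ be a standard Gaussian vector in $\R^m$. The event $|\gamma\cdot H|>t/\varepsilon$ has probability at least $1-\varepsilon$ at points where $|H|>t/\varepsilon^2$, and at most $\varepsilon$ at points where $|H|\le t$. For fixed $\gamma$, its masses under $\nu$ and $\rho$ differ by at most $2\varepsilon$. Averaging over $\gamma$ proves \eqref{eq:transfer}.

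Now regard polynomial sums $F,G$ as maps $\R^p\to\R^m$, and let $e$ be the norm of $F(z^+)-G(z)$ in $L^2(\nu)$. Chebyshev's inequality and \eqref{eq:transfer} give
\[
\rho\{|F(z^+)-G(z)|>e/\varepsilon^3\}\le5\varepsilon .
\]
Put $F_u(z^+)=F(\eta\lfloor z^+/\eta\rfloor+u)$ for $u\in[0,\eta)^p$. Under $\rho$, the position of $z^+$ within its cell is uniform and independent of the pair formed by that cell and $z$. So for some $u$, the same inequality holds with $F_u$ in place of $F$. Thus $\rho\{|F-F_u|>2e/\varepsilon^3\}\le10\varepsilon$.

Rounding acts on each coordinate separately, so $F-F_u\in\mathcal H^m$. A second use of \eqref{eq:transfer} yields
\[
\nu\{|F(z^+)-F_u(z^+)|>2e/\varepsilon^5\}\le14\varepsilon .
\]
Under $\nu$, the law of $z^+$ is $h_*\mu$. The number of values of $F_u$ on $h(X)$ is at most the number of cells meeting $h(X)$, which does not depend on $m$, $F$ or $G$. Since $\varepsilon$ is arbitrary, Lemma \ref{lem:closed} completes the proof.
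\end{proof}

A linear readout of $\mathcal K\psi$ is a sum of one function per node. Lemma \ref{lem:vc} also bounds the error of every such predictor.

\begin{theorem}\label{thm:rate}
Let $D>k$, $\beta>1/(D-k)$ and $\theta>0$, and fix $L$, $R$ and $\sigma$. There is $c>0$ with the following property. Take any $p$ and $q$, any continuous $h^0$ with $|h_j^0|\le R$ on $X$, and any sets $I_1,\dots,I_q$ of at most $k$ readings from the times $0,\dots,L-1$. Then, with probability at least $1-\theta$, the sensors $h=h^0+\xi$ satisfy
\[
\inf_{g_i\ \mathrm{Borel}}\Big\|h_1\circ f^L-\sum_{i=1}^qg_i(y_{I_i})\Big\|\ge c\,q^{-\beta}.
\]
\end{theorem}
\begin{proof}
Choose $s$ and $\beta'$ with $1/(s-k)<\beta'<\beta$, and fix an admissible $W$. Add the target coordinate as one more group, so that every prediction error $H$ belongs to $\mathcal H$. Put $n=\lceil\beta'\log_2q\rceil+n_1$. The bound \eqref{eq:vc} is then at most $C2^{-n_1/(2\beta')}$. For a large constant $n_1$, Markov's inequality gives $\|\nu-\nu_n\|_{\mathcal H}\le\mu(W)/8$ with probability at least $1-\theta$.

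Let $\eta=\eta_{n+1}$ and $A=\{-\eta/8<H\le\eta/8\}$. On each cube of the mixture $\nu_n$, the target coordinate is uniform on an interval of length $\eta$ and independent of the other coordinates. Hence $\nu_n(A)\le\mu(W)/4$, and so $\nu(A)\le\mu(W)/2$. The error is therefore at least $(\eta/8)\sqrt{\mu(W)/2}\ge cq^{-\beta}$.
\end{proof}

\section{Collapse With Smooth Sensors}

The proof of Theorem \ref{thm:c1} uses independent fluctuations of amplitude nearly $\delta$ at each scale $\delta$. Smoother sensors do not have them. We now show that the threshold stays the same for the architecture of \cite{liu}.

\begin{assumption}\label{as:disjoint}
The sets $S_1,\dots,S_q$ are pairwise disjoint.
\end{assumption}

For each open ball $B$ with rational center and radius, take a smooth $\varphi_B$ equal to $1$ on $B$ and supported in the doubled ball $2B$. Let
\begin{equation}\label{eq:zeta}
h_j(x)=h^0_j(x)+\sum_Bb_B\,\varphi_B(x)\,\omega_{B,j}\cdot(1,x).
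\end{equation}
The $\omega_{B,j}$ are independent and uniform on $[0,1]^{d+1}$. The numbers $b_B>0$ decay fast enough for convergence in $C^\infty$, uniformly in the coefficients. For distinct $z,z'\in B$, and given all coefficients except $\omega_{B,j}$,
\begin{equation}\label{eq:dens}
(h_j(z),h_j(z'))\text{ has a density at most }C_B/|z-z'|.
\end{equation}
This follows by changing variables in the constant term and in the coefficient of a coordinate where $z$ and $z'$ differ most.

Fix $N$ and let $W=\{x\in f^{-1}X_N:fx\ne x\}$. Put $\Delta(x,x')=|fx-fx'|$. Then $\Delta(x,x')\le C|f^\tau x-f^\tau x'|$ for $\tau=0,1$. Invariance and \eqref{eq:frost} give
\begin{equation}\label{eq:energy}
\iint_{W\times W}\Delta^{-t}\,d\mu\,d\mu<\infty\qquad(0<t<s).
\end{equation}
A \emph{letter} is a pair $a=(S_i,\tau)$ with $\tau\in\{0,1\}$. We write $y_a=h_{S_i}\circ f^\tau$ and $y=(y_a)_a$. In each dimension, $\phi_\delta$ denotes the uniform density on the centered cube of side $\delta\le1$. The first lemma is the classical projection and slicing argument \cite[Chs.~9--10]{mattila}; see \cite{bgs2} for delay maps.

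\begin{lemma}\label{lem:slice}
Almost surely, for every letter $a$, we have $\mu|_W=\int\mu_{a,t}\,dt$, where $\mu_{a,t}$ is a finite measure on $W\cap y_a^{-1}(t)$ and $f_*\mu_{a,t}$ has no atoms.
\end{lemma}
\begin{proof}
Let $V\subset W$ be a fixed Borel set. Apply \eqref{eq:dens} with a ball containing $X$. Since $y_a$ is bounded,
\[
\E\int\Big(\int_V\phi_\delta(t-y_a)\,d\mu\Big)^2dt\le C\iint_{V\times V}\Delta^{-k}\,d\mu\,d\mu .
\]
By Fatou's lemma and weak compactness, $(y_a)_*(\mu|_V)$ almost surely has a density $\pi^V_a$, and $\E\|\pi_a^V\|_{L^2(dt)}^2$ obeys the same bound. Taking $V=W$ gives the disintegration, and $\pi_a^V(t)=\mu_{a,t}(V)$ almost everywhere.

Now sum the bound over $V=W\cap f^{-1}Q$, where $Q$ ranges over dyadic cubes of side $2^{-n}$. The sum tends to zero by \eqref{eq:energy}. On the other hand, $\sum_Q\mu_{a,t}(f^{-1}Q)^2$ dominates the squared mass of every atom of $f_*\mu_{a,t}$. So there are no atoms for almost every $t$. We set $\mu_{a,t}=0$ for the remaining $t$.
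\end{proof}

Call a Borel set $V\subset W$ \emph{regular} if all the densities $\pi_a^V$ are bounded. Then $J_a^Vu=u\circ y_a$ is a bounded operator from $L^2(dt)$ to $L^2(\mu|_V)$. Put $T^V_{ab}=(J^V_a)^*J^V_b$. These operators need not have kernels, because $(y_a,y_b)$ can have a singular law. The key point is that long products do have kernels.

Fix $\ell$ with $k(\ell+1)/\ell<s$. A \emph{word} is a sequence of letters $a_0,\dots,a_\ell$ in which consecutive letters differ.

\begin{lemma}\label{lem:word}
Under Assumption \ref{as:disjoint}, almost surely, for every regular $V$ and every word, $T^V_{a_0a_1}\cdots T^V_{a_{\ell-1}a_\ell}$ has a nonnegative integrable kernel.
\end{lemma}
\begin{proof}
Define a finite measure on $V^\ell$ by
\[
d\Lambda=d\mu(x_1)\prod_{i=1}^{\ell-1}d\mu_{a_i,y_{a_i}(x_i)}(x_{i+1}).
\]
The bilinear form of the product is $\int u(y_{a_0}(x_1))\,v(y_{a_\ell}(x_\ell))\,d\Lambda$. We must show that the image of $\Lambda$ under $(y_{a_0}(x_1),y_{a_\ell}(x_\ell))$ is absolutely continuous.

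By Lemma \ref{lem:slice}, the $2\ell$ points $x_i,fx_i$ are distinct $\Lambda$-almost everywhere. So $\Lambda$ is carried by countably many products $W_1\times\dots\times W_\ell$, where $W_i=W\cap B_{i,0}\cap f^{-1}B_{i,1}$ and the $2\ell$ rational balls have disjoint doubles. Fix such balls. It suffices to show that $T_1\cdots T_\ell$ is Hilbert--Schmidt, where $T_i=T_{a_{i-1}a_i}^{V\cap W_i}$.

Let $P_\delta$ be convolution with $\phi_\delta$. Then $P_\delta T_1P_\delta\cdots T_\ell P_\delta$ converges strongly to $T_1\cdots T_\ell$. Its kernel is nonnegative and at most
\[
\kappa_\delta(t,t')=\int_{W_1\times\dots\times W_\ell}\prod_{i=0}^\ell\Theta_i\,d\mu^{\otimes\ell}.
\]
Here $\Theta_0=\phi_\delta(t-y_{a_0}(x_1))$, $\Theta_\ell=\phi_\delta(y_{a_\ell}(x_\ell)-t')$, and
\[
\Theta_i=\phi_\delta\big(y_{a_i}(x_i)-y_{a_i}(x_{i+1})\big)\qquad(0<i<\ell).
\]
Note that $\kappa_\delta$ does not depend on $V$.

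Expand $\kappa_\delta^2$ using a second tuple $(x'_i)$ with factors $\Theta'_i$, and put $\Delta_i=\Delta(x_i,x'_i)$. Condition on all coefficients not attached to the $2\ell$ balls. If $a_i=(S,\tau)$, then $\Theta_i\Theta_i'$ involves only the $\omega_{B,j}$ with $j\in S$ and $B\in\{B_{i,\tau},B_{i+1,\tau}\}$. Consecutive letters differ and the nodes are disjoint, so these sets of coefficients are disjoint. The $\ell+1$ products $\Theta_i\Theta'_i$ are therefore conditionally independent.

By \eqref{eq:dens}, the conditional mean of $\Theta_i\Theta_i'$ is at most $C\Delta_i^{-k}$ if $i>0$, and at most $C\Delta_{i+1}^{-k}$ if $i<\ell$. A weighted geometric mean bounds it by
\[
C\,\Delta_i^{-ki/\ell}\,\Delta_{i+1}^{-k(\ell-i)/\ell},
\]
where a factor with exponent zero is omitted. In the product over $i$, each $\Delta_i$ has exponent $-k(\ell+1)/\ell$. By \eqref{eq:energy}, $\E\kappa_\delta(t,t')^2\le C$ uniformly in $\delta$, $t$ and $t'$.

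The kernels are supported in a fixed bounded set. By Fatou's lemma, almost surely they are bounded in $L^2$ along a sequence $\delta\to0$. The Hilbert--Schmidt norm is lower semicontinuous under strong convergence, which finishes the proof.
\end{proof}

Compactness of conditional expectations is a standard hypothesis for additive models \cite{bf}. We now derive it on a large subset.

\begin{lemma}\label{lem:fred}
Let $h$ satisfy the conclusions of Lemmas \ref{lem:slice} and \ref{lem:word}. For every Borel $V\subset W$ and $\theta>0$ there is a regular $V'\subset V$, with $\mu(V\setminus V')<\theta$, such that
\[
J:\bigoplus_aL^2(Y_a,dt)\to L^2(\mu|_{V'}),\qquad Ju=\sum_au_a\circ y_a ,
\]
has closed range and finite dimensional kernel. Here $Y_a=\{\pi_a^{V'}>0\}$.
\end{lemma}
\begin{proof}
We make three deletions, each of mass less than $\theta/3$. First delete the points where some $\pi_a^V(y_a(x))$ exceeds a large constant. The remaining set is regular.

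Let $\kappa$ be the kernel of a word for this set. Its row and column integrals are bounded, and $\int\kappa(t,t')1_{\{\kappa>\lambda\}}\,dt'\to0$ as $\lambda\to\infty$ for almost every $t$. By Egorov's theorem the convergence is uniform outside a small set of $t$. For each word, delete the points at which $y_{a_0}$ lies in that small set.

On any subset of what remains, the kernel of the word is at most $\kappa$ and vanishes for the excluded $t$. Its part on $\{\kappa\le\lambda\}$ is Hilbert--Schmidt. The other part has operator norm tending to zero, by Schur's test. Hence all word operators of every such subset are compact.

Finally, fix a small $c>0$ and cycle through the letters indefinitely. At letter $a$, delete the points where the current density of $y_a$ lies in $(0,c)$. For a given letter, the sets of values deleted at different steps are essentially disjoint and lie in a fixed bounded set. The total deleted mass is therefore $O(c)$. Let $V'$ be the limit set. The densities decrease to $\pi_a^{V'}$, and they avoid $(0,c)$ after each step at $a$. So $\pi_a^{V'}\ge c$ almost everywhere on $Y_a$.

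Now $J^*J=\mathrm{diag}(\pi_a^{V'})+T$, where $T$ is self-adjoint, with zero diagonal and off-diagonal entries $T^{V'}_{ab}$. The entries of $T^\ell$ are sums of word operators. So $T^\ell$ is compact, and hence so is $T$. Thus $J^*J$ is an invertible operator plus a compact one, which gives both claims.
\end{proof}

It remains to control the exact relations in $\ker J$. Call a Borel set $A$ \emph{rigid} if there is $C$ such that, for all polynomials $(u_a)$ and every letter $b$,
\begin{equation}\label{eq:rigid}
\min_{c\in\R}\|u_b\circ y_b-c\|_{L^2(\mu|_A)}\le C\Big\|\sum_au_a\circ y_a\Big\| .
\end{equation}

\begin{lemma}\label{lem:rigid}
Under Assumption \ref{as:disjoint}, almost surely, countably many rigid sets cover $W$ up to a null set.
\end{lemma}
\begin{proof}
We find the possible relations in one region and test them against fresh randomness in another.

\textbf{(1) Localization.} For a union $O$ of two rational balls put
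\begin{align*}
U&=\{x\in W:x\in O,\ fx\in O\},\\
V&=\{x\in W:x\notin O,\ fx\notin O\},\\
U_h&=\{x\in U:\pi_a^V(y_a(x))>0\text{ for all }a\}.
\end{align*}
For almost every $x\in W$, the measures $\mu_{a,y_a(x)}$ are nonzero, and neither they nor their images under $f$ have atoms. They all charge $V$ once $O$ is a small enough neighborhood of $\{x,fx\}$. So the countably many sets $U_h$ cover almost all of $W$. We may therefore fix $O$, with $\mu(U)>0$, and cover $U_h$.

The event that $U_h$ has such a cover is universally measurable. Indeed, \eqref{eq:rigid} is a closed condition on $(h,A,C)$, with $A$ in the measure algebra of $\mu$, so the event is a projection of a Borel set. We may thus prove it conditionally.

Condition on the coefficients of all balls with $2B\not\subset O$. This fixes $y$ on $V$. The conclusion of Lemma \ref{lem:fred} involves only $y|_V$. So for given $\theta$ we can fix $V'$, the sets $Y_a$, and Borel representatives of a basis $u^1,\dots,u^g$ of $\ker J$, none of which depend on the remaining coefficients. Define
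\[
\Phi_a=(u^1_a,\dots,u^g_a),\qquad\Phi(t)=\sum_a\Phi_a(t_a)
\]
for $t\in Y=\prod_aY_a$, and put $\Phi=0$ outside $Y$.

Let $U'=U\cap y^{-1}Y$. We have $\int_{Y_a^c}\pi_a^V\,dt<\theta$. Along $\theta=2^{-n}$, the Borel--Cantelli lemma shows that almost every point of $\{\pi_a^V>0\}$ eventually lies in $Y_a$. By Lemma \ref{lem:slice}, the corresponding sets $U'$ cover almost all of $U_h$. It is enough to cover $U'$.

\textbf{(2) Surviving relations are piecewise constant.} For a subspace $E\subset\R^g$, the \emph{$E$-classes} in $Y_a$ are the level sets of $\Phi_a$ modulo $E$. Let $Z(E)$ be the set of $t\in Y$ such that $\Phi(t)\in E$ and some $t_a$ lies in a Lebesgue null $E$-class. When all blocks except $t_a$ are fixed, the condition $\Phi(t)\in E$ confines $t_a$ to one class. By Fubini's theorem, $Z(E)$ is Lebesgue null.

Draw $x_0,x_1,\dots$ independently from normalized $\mu|_U$, and let $E_n$ be the span of $\Phi(y(x_1)),\dots,\Phi(y(x_n))$. Almost surely all the points $x_i,fx_i$ are distinct. Given these points and $n$, choose rational balls containing $x_0$ and $fx_0$ whose doubles are disjoint, lie in $O$, and miss $x_i,fx_i$ for $1\le i\le n$. Given the coefficients of all other balls, $E_n$ is fixed and $y(x_0)$ has a density. So almost surely $y(x_0)\notin Z(E_n)$ for every $n$.

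Now let $E$ be the smallest subspace containing $\Phi(y(x))$ for almost every $x\in U$. It depends on $h$. Given $h$, almost surely $\Phi(y(x_0))\in E$ and $E_n=E$ for large $n$. Consequently, almost surely, for almost every $x\in U'$, each $y_a(x)$ lies in an $E$-class of positive measure. There are only countably many such classes.

\textbf{(3) The estimate.} Let $U_\lambda$ be the part of $U'$ where $\pi_a^W(y_a)\le\lambda$ for all $a$. Take an integer $\lambda$ so large that the essential range of $\Phi\circ y$ on $U_\lambda$ spans $E$. Let $A$ be the part of $U_\lambda$ where each $y_a$ lies in one prescribed $E$-class. Countably many such sets cover almost all of $U'$. We show that $A$ is rigid.

Let $e=\|\sum_au_a\circ y_a\|$. Since $J$ has closed range, there is $w\in\R^g$ such that, for every $a$,
\[
u_a=w\cdot\Phi_a+v_a\text{ on }Y_a,\qquad\|v_a\|_{L^2(Y_a)}\le Ce .
\]
The density of $y_a$ on $U_\lambda$ is at most $\lambda$. Hence $\|w\cdot\Phi\circ y\|_{L^2(\mu|_{U_\lambda})}\le Ce$. As a function of $w$, this seminorm vanishes on $E^\perp$ and is a norm on $E$. So $w=w'+w''$ with $|w'|\le Ce$ and $w''\in E^\perp$. The function $w''\cdot\Phi_a\circ y_a$ is constant on $A$, and it differs from $u_a\circ y_a$ by at most $Ce$ in $L^2(\mu|_A)$. This is \eqref{eq:rigid}.
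\end{proof}

\begin{theorem}\label{thm:smooth}
Under Assumption \ref{as:disjoint}, if $D>k$ and $1\le r\le\infty$, then almost every $h\in C^r$ is collapsing.
\end{theorem}
\begin{proof}
Use the perturbation \eqref{eq:zeta}, and apply Lemma \ref{lem:rigid} for every $N$. Given $\varepsilon$, finitely many rigid sets $A_1,\dots,A_n$ cover mass at least $1-\varepsilon/2$.

Let $F=\sum_iF_i(h_{S_i})$ and $G=\sum_iG_i(h_{S_i})$ be polynomial sums with values in $\R^m$. Apply \eqref{eq:rigid} to each component, with $u_{(S_i,1)}=F_i$ and $u_{(S_i,0)}=-G_i$, and add the squares over the components. This gives points $c_j\in\R^m$ with
\[
\|F\circ f-c_j\|_{L^2(\mu|_{A_j})}\le C\|F\circ f-G\|,
\]
where $C$ does not depend on $m$, $F$ or $G$. The maps $F\circ f$ and $F$ have the same law. Chebyshev's inequality now gives \eqref{eq:col} with $\Gamma=\{c_1,\dots,c_n\}$ and a large $M$. Lemma \ref{lem:closed} completes the proof.
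\end{proof}

\begin{remark}
Take $p=d$, $h^0=\mathrm{id}$ and a small perturbation. Then $h$ is a smooth change of coordinates, and the nodes read blocks of the state of $h\circ f\circ h^{-1}$, exactly as in \cite{liu}. Thus, when $D>k$, arbitrarily small smooth changes of coordinates make that model collapsing.
\end{remark}

\begin{remark}
Theorems \ref{thm:c1} and \ref{thm:smooth} do not exclude special sensors, such as those that read Koopman eigenfunctions directly. Our perturbations may depend on all state coordinates. The constant $M$ depends on $h$ and on the nodes, and we do not estimate it.
\end{remark}

\section{Examples}

The first example shows that the exponent $1/(D-k)$ in Theorem \ref{thm:rate} cannot be lowered in general.

\begin{example}[Product of tent maps]
Let $f$ be the product of $d>k$ tent maps on $[0,1]^d$, and let $\mu$ be Lebesgue measure, so that $D=d$. Take $L=1$. For $1/\delta$ an integer, divide the cube into $q=\delta^{-(d-k)}$ slabs $[0,1]^k\times Q_i$, where $Q_i$ has side $\delta$. Let $A\ge1$ bound the size and the Lipschitz constant of any $k$ components of $\xi$.

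Put $h_1^0=0$, and give node $i$ its own $k$ further sensors. Let their base value be $2A(x_1,\dots,x_k)$ on slab $i$ and $(-3A,0,\dots,0)$ elsewhere. After perturbation, the node still recognizes its slab. Within the slab, readings at distance $O(\delta)$ come from states at distance $O(\delta)$. The target $h_1\circ f$ is Lipschitz. So a bounded step function $g_i$ of the readings approximates it within $O(\delta)$ on slab $i$ and vanishes on the other slabs.

We can make the base sensors smooth by changing them on a set of total measure at most $\delta^2/q^2$. This adds $O(\delta)$ to the error. Hence, with $R=3A$, the error is $O(q^{-1/(D-k)})$ for every realization of $\xi$.
\end{example}

The distributed experiment in \cite{liu} uses scalar nodes and data from a single oscillatory trajectory. A limit cycle observed by scalar nodes is the borderline case $D=k=1$. There, cooperation between nodes can succeed.

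\begin{example}[Limit cycle]
Let $X$ be a smooth closed curve, with $\mu$ equivalent to arc length. Let two nodes read scalar sensors $h_1,h_2$, each having exactly two critical points on $X$. Neither node determines the state. Let $\iota_j$ exchange the points with equal values of $h_j$. The circle map $\iota_1\iota_2$ goes back to John \cite{john}. If its periodic points have measure zero, then $\mathcal A_h=L^2(\mu)$.

Indeed, let $g\perp\mathcal A_h$ and $\lambda=g\mu$. Then $(\iota_j)_*\lambda=-\lambda$. So the positive and negative parts of $\lambda$ are invariant under $\iota_1\iota_2$ and have equal mass. If the rotation number is rational, they are carried by periodic points and vanish. If it is irrational, they coincide by unique ergodicity. In both cases $g=0$.
\end{example}

\section{Conclusion}

For an ergodic Lipschitz system on a compact set with $D\ne k$, the optimal population loss \eqref{eq:E} of distributed Koopman learning vanishes for almost every sensor map if $D<k$, and is positive for almost every sensor map if $D>k$. This holds in $C^1$ for arbitrary nodes, and in every $C^r$, $1\le r\le\infty$, for disjoint nodes. The size of a node must therefore be chosen according to the dimension of the invariant measure, and larger local dictionaries cannot compensate. Overlapping nodes with $r\ge2$, and a full description of the case $D=k$, remain open.

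\end{document}
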